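# Input to State Stability of PD Controlled Walking Robots: Large Torque Disturbances and a Spectral Condition on the Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaits designed on a partial hybrid zero dynamics (PHZD) are usually executed with PD control. We study smooth multi-domain walking models with an invertible decoupling matrix and a transversal, exponentially stable PHZD orbit. We prove that suitably large PD gains create a nearby periodic orbit that is exponentially input to state stable (e-ISS). Two further conditions are used: a spectral condition on the gain matrix and, where a guard depends on the torque, a margin on that guard at entry. The guaranteed region of attraction does not shrink as the derivative gain $k$ grows. Where the guard depends only on the state, torque disturbances proportional to $k$ are tolerated, with a gain of exact order $1/k$. The spectral condition is necessary, up to eigenvalues on the imaginary axis, and an inertia weighted reconstruction of the desired state always satisfies it. For joint trajectories with a scalar phase, a clock locked to the phase also satisfies it. An example shows that a free running clock can fail for all gains.

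## I. Introduction

Dynamic walking gaits are often designed through hybrid zero dynamics [3], or through its variant with velocity outputs, the PHZD [4]. An exponentially stable orbit of the reduced dynamics remains stable in the full model when the outputs are driven to zero fast enough by feedback linearization [5] or a control Lyapunov function [7]. Both controllers need an accurate model, so hardware commonly runs joint PD control instead.

Input to state stability (ISS) [8] has been used to study this substitution. Kolathaya, Reher and Ames [1, Theorem 1] obtained local e-ISS of a stable PHZD orbit under a time based PD law, for small disturbances. Their disturbance includes the difference between the PD torque and the linearizing torque, and their Assumption 2 says that tuning makes this difference arbitrarily small. At zero tracking error, however, the first torque vanishes and the second is the nominal torque of the gait, whatever the gains.

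Veer, Rakesh and Poulakakis [9] derived local ISS of a hybrid orbit from stability of its unforced Poincaré map, and Tucker and Ames [10] treated uncertain terrain. Both start from a stable orbit of the closed loop. The closest result for PD control is Kolathaya's [2, Theorem 2]. For one domain with pose outputs, large gains make the designed orbit locally exponentially ultimately bounded, provided that the outputs depend weakly on the unactuated coordinates. That theorem gives neither a closed loop periodic orbit nor a disturbance estimate, and its neighborhood may depend on the gains. Relaxing the weak dependence assumption is left open there.

The main contribution of this paper is an e-ISS theorem that needs neither smallness assumption. It applies to a transversal, exponentially stable PHZD orbit under a spectral condition (Assumption 3) and, for torque dependent guards such as lift-off, a contact margin (Assumption 4).

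- The PD loop has an exponentially stable periodic orbit within $O(1/k)$ of the designed one.
- The e-ISS estimate is uniform in $k$ on each compact subset of a fixed open set. This set contains every state attracted to the PHZD orbit along a transversal PHZD execution that meets the same two conditions.
- In domains whose guards depend only on the state, torque disturbances of any prescribed size are tolerated once $k$ is large. Their effect is of order $1/k$, and this order is exact.
- The spectral condition follows from the assumption in [2], and it can always be met by design. If it fails strictly, torques exponentially small in $k$ drive the robot away from the gait.

The references in these results are state based or use a clock locked to the phase. For the free running clock of [1], Section VII shows that stability of the PHZD is not enough.

Several tools are borrowed. Singular perturbation analysis of high gain feedback goes back to [11], and persistence of smooth periodic orbits under singular perturbation to [12]. Lemma 3 follows the triangular argument of Morris and Grizzle [5]. Restarting a reference at the measured state appears in [6], [13]. Inertia weighted Jacobian inverses come from [14], auxiliary double integrators for underactuated robots from [15], [16], and the scaling argument in Proposition 2 from [17].

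Section II defines the stability notion, and Section III treats the continuous dynamics. Section IV gives the walking model and the controllers. Section V identifies the high gain limit, Section VI contains the main theorem, and Section VII gives an example.

## II. Preliminaries on Input to State Stability

Smooth means $C^\infty$. We write $\nabla$ for the Jacobian and $\operatorname{spr}$ for the spectral radius. A matrix is *positive stable* if all its eigenvalues have positive real part.

Positive constants $C,c$ may change from line to line. They do not depend on $k$, on the disturbance, or on the initial state within the compact set under discussion. Except in Lemma 3, they may depend on the parameter $\epsilon$ introduced below.

**Steps.** An execution visits the domains $v=0,\dots,n_V-1$ cyclically, and one cycle is a *step*. In step $i$ it follows an arc $x_{i,v}(t)$, $0\le t\le T_{i,v}$, in domain $v$. Put $x_i=x_{i,0}(0)$. For a periodic orbit $\mathcal O'$ with arcs $x'_v$ and durations $T'_v$, define

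$$
\operatorname{dist}_i(\mathcal O')=\max_v\Big\{|T_{i,v}-T'_v|+\max_{t\le T_{i,v}}\big|x_{i,v}(t)-x'_v(\min\{t,T'_v\})\big|\Big\}.
$$

This bounds both the error on the Poincaré section and the distance to $\mathcal O'$ throughout the step.

We consider closed loops indexed by a gain $k\ge1$. Their disturbances $\mathbf d$ are measured in a norm $\|\mathbf d\|_k$, specified in (11).

**Definition 1.** Periodic orbits $\mathcal O_k$ of the undisturbed closed loops, with initial points $x_k^*$, are *uniformly e-ISS on $\mathcal K$ with rate $\lambda\in(0,1)$* if there are $k_0,\delta_0,N,C>0$ with the following property. For $k\ge k_0$, $x_0\in\mathcal K$ and $\|\mathbf d\|_k\le\delta_0$, the execution completes infinitely many steps, and

$$
\operatorname{dist}_i(\mathcal O_k)\le N\lambda^i|x_0-x_k^*|+C\|\mathbf d\|_k\qquad(i\ge0).\tag{1}
$$

## III. Input to State Stability of High Gain Continuous Dynamics

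In each domain, the PD controlled robot will take the form

$$
\dot\zeta=F(\zeta,\xi)+w_1,\qquad \dot\xi=-kM(\zeta)\xi+G(\zeta,\xi)+kw_2.\tag{2}
$$

Here $\zeta$ ranges over an open set, $\xi\in\mathbb R^m$, and $F,G,M$ are smooth and independent of $k$. Write $X=(\zeta,\xi)$.

Fix a continuous function $\beta$. A *$\delta$-solution* is an absolutely continuous solution with $|w_1|+|w_2|\le\beta(X)\delta$. Let $X^k(t,X_0)$ be the undisturbed solution. The *slow solution* $\bar\zeta(t,\zeta_0)$ solves $\dot\zeta=F(\zeta,0)$. The next two lemmas are estimates of Tikhonov type, proved in the form needed later.

**Lemma 1.** *Let $M$ be positive stable on a compact set $\mathcal N$. There are $C_0\ge1$ and $c>0$ such that the following holds for each $L$, once $k$ is large enough. If $\zeta(t)\in\mathcal N$ is $L$-Lipschitz and $|\dot b+kM(\zeta)b|\le L|b|+\phi(t)$ with $\phi\ge0$, then*

$$
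|b(t)|\le C_0e^{-2ckt}|b(0)|+C_0\int_0^te^{-2ck(t-s)}\phi(s)\,ds.
$$

*Proof.* The solution $S(\zeta)$ of $SM+M^TS=I$ is positive definite and smooth near $\mathcal N$. The function $V=b^TS(\zeta)b$ satisfies $\dot V\le-(k-CL)|b|^2+C|b|\phi$. For $k\ge2CL$ this gives $\frac d{dt}\sqrt V\le-2ck\sqrt V+C\phi$, with constants independent of $L$. Integration proves the claim. ∎

**Lemma 2.** *Suppose that the slow solution from $\zeta^\circ$ exists on $[0,T]$ and that $M$ is positive stable along it. For any $\xi^\circ$ there is a closed ball $\mathbb B$ about $(\zeta^\circ,\xi^\circ)$ such that, for large $k$, small $\delta$ and $X_0\in\mathbb B$, the following hold on $[0,T]$.*

*(a) $X^k$ exists, and $\big|X^k(t,X_0)-\big(\bar\zeta(t,\zeta_0),\,e^{-kM(\zeta_0)t}\xi_0\big)\big|\le C/k$.*

*(b) $\|\partial X^k/\partial X_0\|\le C$. For each $t_1>0$, the difference $X^k-(\bar\zeta,0)$ is $O(1/k)$ in $C^1([t_1,T]\times\mathbb B)$.*

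*(c) Every $\delta$-solution from $X_0$ stays within $C\delta$ of $X^k(t,X_0)$.*

*Proof.* Let $\mathcal N$ be a compact neighborhood of the slow arc on which $M$ is positive stable. Take $\mathbb B$ so small that all slow arcs from $\mathbb B$ lie in the interior of $\mathcal N$. Put

$$
\mathcal C=\mathcal N\times\{|\xi|\le C_0\max_{\mathbb B}|\xi_0|+2\}.
$$

On $\mathcal C$, the functions $F,G,M$ and their first derivatives are bounded and Lipschitz.

**Part (a).** While $X^k\in\mathcal C$, Lemma 1 gives

$$
|\xi(t)|\le C_0e^{-2ckt}|\xi_0|+C/k.\tag{3}
$$

Hence $\int|\xi|\,dt\le C/k$, and Gronwall's inequality gives $|\zeta-\bar\zeta|\le C/k$. For large $k$, the solution therefore exists on $[0,T]$ and keeps a fixed distance from the boundary of $\mathcal C$.

The function $b=\xi-e^{-kM(\zeta_0)t}\xi_0$ vanishes at $t=0$. Since $\|M(\zeta(t))-M(\zeta_0)\|\le Ct$, it satisfies

$$
|\dot b+kM(\zeta)b|\le C(kte^{-2ckt}+1)\le C.
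$$

Lemma 1 gives $|b|\le C/k$.

**A linear estimate.** Let $\tilde\zeta$ be a $C$-Lipschitz curve in $\mathcal N$, and suppose that

$$
\begin{aligned}
|\dot a|&\le C(|a|+|b|+\delta),\\
|\dot b+kM(\tilde\zeta)b|&\le C\big(|b|+(1+ke^{-2ckt})|a|+k\delta\big).
\end{aligned}\tag{4}
$$

Put $\hat a(t)=\max_{s\le t}|a(s)|$. Lemma 1 and the bound $kte^{-2ckt}\le Ce^{-ckt}$ give the first line below. Inserting it into (4) and applying Gronwall's inequality gives the second:

$$
\begin{aligned}
|b(t)|&\le Ce^{-ckt}|b(0)|+C(e^{-ckt}+1/k)\hat a(t)+C\delta,\\
\hat a(t)&\le C\big(|a(0)|+|b(0)|/k+\delta\big).
\end{aligned}\tag{5}
$$

**Part (c).** Let $\tilde X=(\tilde\zeta,\tilde\xi)$ be a $\delta$-solution, and put $(a,b)=\tilde X-X^k$. Then

$$
\dot b=-kM(\tilde\zeta)b-k\big(M(\tilde\zeta)-M(\zeta)\big)\xi+G(\tilde X)-G(X^k)+kw_2.\tag{6}
$$

By (3), inequalities (4) hold while $\tilde X\in\mathcal C$. So (5) gives $|a|+|b|\le C\delta$, and for small $\delta$ the solution cannot leave $\mathcal C$.

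**Part (b).** Every solution $(a,b)$ of the variational equation along $X^k$ satisfies (4) with $\delta=0$. For a unit initial vector, (5) gives $|a|\le C$ and $|b|\le C(e^{-ckt}+1/k)$. Moreover,

$$
\dot a=F_\zeta(\bar\zeta,0)a+\big[(F_\zeta(\zeta,\xi)-F_\zeta(\bar\zeta,0))a+F_\xi(\zeta,\xi)b\big].
$$

The bracket has $L^1$ norm $O(1/k)$. Thus $a$ is within $C/k$ of the corresponding variation of $\bar\zeta$.

The velocity $\dot X^k$ also solves the variational equation, with $|a(0)|\le C$ and $|b(0)|\le Ck$. Hence $|\dot\xi|\le C(ke^{-ckt}+1/k)$. Finally, $|\dot\zeta-\dot{\bar\zeta}|\le C(|\xi|+1/k)$. For $t\ge t_1$, all these errors are $O(1/k)$. ∎

## IV. Robot Walking Model and Control

### A. Hybrid walking model

In domain $v$ we use coordinates $q$ in an open set $Q_v\subset\mathbb R^n$, with the contact constraints eliminated. The state is $x=(q,\dot q)\in TQ_v$. All data, including the dimensions, may depend on $v$, and we usually omit this subscript. The dynamics is

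$$
D(q)\ddot q+H(q,\dot q)=B(q)(u+d)+w.\tag{7}
$$

The data are smooth and $D$ is symmetric positive definite. The $m$ actuated joints are $q^a(q)$, and $B^T=\nabla q^a$. We assume that $B$ has rank $m$ and a smooth left annihilator $B^\perp$ with $n-m$ independent rows. The signal $d$ is a torque disturbance, and $w$ is a general force disturbance.

Each domain has a locally Lipschitz guard function $h(x,u)$ and a smooth reset $\Delta_v:U_v\to TQ_{v+1}$, where $U_v\subset TQ_v$ is open. The exit time and the next entry state are

$$
T=\inf\{t\ge0:h(x(t),u(t)+d(t))\le d_h(t)\},\qquad x^+=\Delta_v(x(T))+d_e.
$$

Here $d_h$ is a guard error, such as terrain height, and $d_e$ is an impact error. The execution stops if $x(T)\notin U_v$. Lipschitz guards allow conditions such as "on the ground and in front" to be written as a maximum.

A domain is *kinematic* if $h$ does not depend on $u$, as for foot strike. Otherwise it is a *force domain*, as when lift-off is triggered by the ground reaction force.

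### B. Outputs for walking

There are $m$ smooth outputs: velocity outputs $y_1=J_1(q)\dot q-v_d(q)$, possibly absent, and pose outputs $y_2(q)$. Put

$$
J=\begin{bmatrix}J_1\\ \nabla y_2\end{bmatrix},\qquad A=JD^{-1}B,\qquad W=B^TD^{-1}B,\qquad R=D^{-1}BA^{-1}.
$$

The decoupling matrix $A$ is assumed invertible on $Q_v$. Note that $W$ is positive definite and $JR=I$.

Let $u_{\rm IO}(x)$ be the feedback that gives, without disturbances,

$$
\dot y_1=-\gamma y_1,\qquad \ddot y_2=-2\epsilon\dot y_2-\epsilon^2y_2.\tag{8}
$$

It is used only in the analysis. The rate $\gamma>0$ is part of the reduced dynamics, so we keep it fixed while $\epsilon>0$ varies.

Write $\bar h(x)=h(x,u_{\rm IO}(x))$. An arc under $u_{\rm IO}$ *exits transversally* at time $T>0$ if:

- $\bar h>0$ on $[0,T)$ and $x(T)\in U_v$;
- $h$ is smooth near $(x(T),u_{\rm IO}(x(T)))$;
- $\bar h=0$ and $\frac d{dt}\bar h<0$ at time $T$.

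### C. Hybrid zero dynamics

The surface $PZ_v=\{y_2=0,\ \dot y_2=0\}$ is invariant under $u_{\rm IO}$. On this surface, $u_{\rm IO}$ does not depend on $\epsilon$.

**Assumption 1.** $\Delta_v(PZ_v\cap U_v\cap\{\bar h=0\})\subset PZ_{v+1}$ for all $v$.

The resulting hybrid system on the surfaces $PZ_v$ is the PHZD.

**Assumption 2.** The PHZD has a periodic orbit $\mathcal O$ whose arcs $x_v^*(t)$, $0\le t\le T_v^*$, exit transversally.

Put $x^*=x_0^*(0)$. Near $x^*$, let $\vartheta$ be the restricted Poincaré map, which takes an entry state in $PZ_0$ to the next one. The orbit is exponentially stable in the PHZD exactly when $\operatorname{spr}\nabla\vartheta(x^*)<1$. Placing the section on a guard, as in [1], gives the same nonzero eigenvalues.

### D. Linear feedback laws

Fix a smooth invertible matrix $\Gamma(q)$ and a smooth feedforward term $u_{\rm ff}(x)$, both independent of $k$ and $\epsilon$. The control law is

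$$
u=u_{\rm ff}-k\Gamma(\sigma+\nu),\qquad 
\sigma=\begin{bmatrix}y_1\\ \dot y_2+\epsilon y_2\end{bmatrix}-\rho,\qquad \dot\rho=-E\rho,\tag{9}
$$

where $E=\operatorname{diag}(\gamma I,\epsilon I)$. The signal $\nu$ is the error in measuring $\sigma$, and includes phase uncertainty. The reference $\rho$ is initialized at each entry by

$$
\rho(0)=\begin{cases}(y_1,\ 0)&\text{in kinematic domains},\\ (y_1,\ \dot y_2+\epsilon y_2)&\text{in force domains}.\end{cases}\tag{10}
$$

In a kinematic domain with pose outputs only and $u_{\rm ff}=0$, this is the plain PD law $u=-k\epsilon\Gamma y_2-k\Gamma\dot y_2$.

The disturbances $\mathbf d=(d,\nu,w,d_h,d_e)$ are measurable and bounded. Their size is

$$
\|\mathbf d\|_k=\max\Big\{\sup|w|,\ \sup|d_h|,\ \sup|d_e|,\ \sup_{\rm kinematic}\Big(\frac{|d|}k+|\nu|\Big),\ \sup_{\rm force}\big(|d|+k|\nu|\big)\Big\}.\tag{11}
$$

The last two suprema run over the times spent in domains of the indicated type.

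**Assumption 3 (spectral condition).** $M=A\Gamma$ is positive stable at every point of $\mathcal O$.

**Assumption 4 (contact margin).** At the entry point $x$ of $\mathcal O$ into each force domain,

$$
h\big(x,\ u_{\rm IO}+e^{-\Gamma As}(u_{\rm ff}-u_{\rm IO})\big)>0\qquad\text{for all }s\ge0,
$$

with all terms evaluated at $x$.

Neither condition involves $k$ or $\epsilon$. Assumption 4 says that the initial torque transient does not trigger the guard, and it is vacuous without force domains. Under Assumptions 2 and 3 it holds whenever $u_{\rm ff}(x)$ is close enough to the nominal torque, because $\bar h(x)>0$ and $e^{-\Gamma As}$ is bounded.

**Remark 1.** The law of [2], with $k_d=k$ and $k_p=k\epsilon$, is (9) with $\Gamma=(\partial y_2/\partial q^a)^T$. By equation (44) and Proposition 4 of [2], $M=S^{-1}B_e$, where $S$ is symmetric positive definite and $B_e$ is defined there. Assumption 3 of [2] implies $B_e+B_e^T>0$. Hence $SM+M^TS>0$, and our spectral condition holds.

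### E. PHZD reconstruction and time based outputs

There are two ways to meet Assumption 3 with an arbitrary constant, positive diagonal matrix $K$ of joint gains.

**Inertia weighted reconstruction.** Compute the desired state by one Newton step with the right inverse $R$:

$$
q_d=q-R\begin{bmatrix}0\\y_2\end{bmatrix},\qquad 
\dot q_d=\dot q-R\Big(\begin{bmatrix}y_1\\ \dot y_2\end{bmatrix}-\rho\Big).
$$

Here $\dot q_d$ denotes a desired velocity, which need not be the derivative of $q_d$. Apply the joint PD law

$$
u=u_{\rm ff}-k\epsilon KB^T(q-q_d)-kKB^T(\dot q-\dot q_d).\tag{12}
$$

**Proposition 1.** *For (12), $M$ is positive stable on all of $Q_v$.*

*Proof.* This is (9) with $\Gamma=KB^TR=KWA^{-1}$. So $M=A(KW)A^{-1}$, which is similar to the positive definite matrix $K^{1/2}WK^{1/2}$. ∎

If the outputs involve only the actuated joints, then $J=YB^T$ for a square matrix $Y$, and $\Gamma=KY^{-1}$. In that case no inertial data are needed.

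**A clock locked to the phase.** Suppose that the only outputs in a domain are $y_2=q^a-q_r(\tau(q))$, with a smooth reference $q_r$ and a smooth scalar phase $\tau$. Then

$$
A=W-q_r'\ell^T,\qquad \ell^T=\nabla\tau\,D^{-1}B.
$$

The choice $\Gamma=K$ can violate Assumption 3. For instance, $K=I$, $W=\operatorname{diag}(1,4)$, $q_r'=(1,1)^T$ and $\ell=(-2,8)^T$ give $\det M=4$ and $\operatorname{tr}M=-1$.

Instead, let the joints follow a clock $s$, initialized at entry by $(s,\dot s)=(\tau,\dot\tau)$:

$$
\begin{aligned}
u&=u_{\rm ff}-kK\big[\dot q^a-q_r'(s)\dot s+\epsilon(q^a-q_r(s))\big],\\
\ddot s&=a_{\rm ff}-\varsigma\alpha k\big[\dot s-\dot\tau+\epsilon(s-\tau)\big].
\end{aligned}\tag{13}
$$

Here $a_{\rm ff}$ is a feedforward term and $\varsigma$ is the sign of $\det A$, which is constant along the arc of $\mathcal O$. The feedback terms contain no other model data.

**Proposition 2.** *The law (13) is an instance of (9) for an extended model with the same PHZD. It satisfies Assumption 3 in that domain for all sufficiently small $\alpha>0$.*

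*Proof.* Add $s$ to (7) as an actuated coordinate of unit mass. Use the outputs $(q^a-q_r(s),\ s-\tau(q))$ and the gain $\tilde\Gamma=\operatorname{diag}(K,\varsigma\alpha)$. The new decoupling matrix and its product with the gain are

$$
\tilde A=\begin{bmatrix}W&-q_r'\\-\ell^T&1\end{bmatrix},\qquad 
\tilde M=\begin{bmatrix}WK&-\varsigma\alpha q_r'\\-\ell^TK&\varsigma\alpha\end{bmatrix}.
$$

Where $s=\tau(q)$, the Schur complement formula gives $\det\tilde A=\det A\ne0$. We restrict the extended model to the open set where $\tilde A$ is invertible. Its zero dynamics surface is the graph $(s,\dot s)=(\tau,\dot\tau)$ over $PZ_v$, with the same motions and joint torques. The initialization of the clock preserves Assumption 1.

At $\alpha=0$, the matrix $\tilde M$ has the $m$ positive eigenvalues of $WK$ and a simple zero eigenvalue. For small $\alpha$, uniformly along the compact arc, the first $m$ stay in the right half plane and have positive product, while the last stays real. The last is positive because $\det\tilde M=\alpha\det K\,|\det A|>0$. ∎

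## V. Stability of Walking

We now bring the closed loop into the form (2). Equations (7)–(9) give

$$
\dot\sigma=-E\sigma+A(u+d-u_{\rm IO})+JD^{-1}w.\tag{14}
$$

**Kinematic domains.** Let $p=B^\perp D\dot q$, and take $\zeta=(q,p,\rho)$ and $\xi=\sigma$. These are coordinates for $(x,\rho)$. Indeed, $(p,\sigma)$ is affine in $\dot q$, and a vector annihilated by both $B^\perp D$ and $J$ has the form $D^{-1}Bz$ with $Az=0$, so it is zero.

Since $B^\perp B=0$, the equation for $\zeta$ contains neither $u$ nor $d$. By (14), we obtain (2) with $M=A\Gamma$ and

$$
w_1=(0,B^\perp w,0),\qquad w_2=(Ad+JD^{-1}w)/k-M\nu.
$$

**Force domains.** Let $\psi=\Gamma^{-1}(u_{\rm ff}-u_{\rm IO})$, and take $\zeta=x$ and $\xi=k\sigma-\psi(x)$. Then

$$
u=u_{\rm IO}-\Gamma\xi-k\Gamma\nu,\tag{15}
$$

$$
\dot\xi=-kM\xi-E(\xi+\psi)-\nabla\psi\,\dot x+k\big[A(d-k\Gamma\nu)+JD^{-1}w\big].
$$

After substituting (15) into (7) to express $\dot x$, this is again (2). By (10), $\xi(0)=-\psi(x(0))$.

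In both cases every disturbed arc is a $\|\mathbf d\|_k$-solution, for a function $\beta$ independent of $k$. The map from the entry state to $X_0$ and the map $X\mapsto x$ are smooth and independent of $k$. The undisturbed guard function is a function $\mathsf h(X)$, also independent of $k$, and it equals $\bar h$ where $\xi=0$.

### A. Periodic orbits and Poincaré maps

The slow solutions are motions under $u_{\rm IO}$. In force domains this follows from (15). In kinematic domains it holds because $u_{\rm IO}$ preserves $\sigma=0$ and $\dot\zeta$ does not contain $u$.

For an entry state $x$, the slow motion starts at $\pi_v(x)$. In force domains $\pi_v$ is the identity, and in kinematic domains

$$
\pi_v(q,\dot q)=\Big(q,\ \dot q-R\begin{bmatrix}0\\ \dot y_2+\epsilon y_2\end{bmatrix}\Big).
$$

**Definition 2.** An entry state $x$ of domain $v$ is *regular* if:

1. the arc under $u_{\rm IO}$ from $\pi_v(x)$ exits transversally;
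2. $M$ is positive stable along that arc;
3. $\mathsf h>0$ on the *layer* $\{(\zeta_0,e^{-M(\zeta_0)s}\xi_0):0\le s\le\infty\}$.

Let $T_{v,\infty}(x)$ be the duration of that arc, and let $P_{v,\infty}(x)$ be the reset of its end point. By compactness and the implicit function theorem, the regular states form an open set on which both maps are smooth. Let $P_\infty$ be the composition of the maps $P_{v,\infty}$ over one step.

On $PZ_v$, the map $\pi_v$ is the identity. There, condition 3 follows from condition 1 in kinematic domains, and it is the inequality of Assumption 4 in force domains. So the entry points of $\mathcal O$ are regular, and $P_\infty=\vartheta$ on $PZ_0$ near $x^*$.

**Lemma 3.** *Under Assumptions 1–4, the eigenvalues of $\nabla P_\infty(x^*)$ are those of $\nabla\vartheta(x^*)$, together with eigenvalues that tend to zero as $\epsilon\to\infty$.*

*Proof.* In this proof the constants are independent of $\epsilon\ge1$, as is the orbit $\mathcal O$. Near $x_v^*(0)$,

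$$
P_{v,\infty}=\Delta_v\circ\Pi_v\circ\varphi_{T_v^*}\circ\pi_v.
$$

Here $\varphi$ is the flow under $u_{\rm IO}$, and $\Pi_v$ is the local projection along this flow onto $\{\bar h=0\}$. We estimate the Jacobians along $\mathcal O$. The formula for $\pi_v$ gives $\|\nabla\pi_v\|\le C\epsilon$.

Consider a variation of the flow with a unit initial value. By (8), the variation of $y_1$ is bounded, and that of $(y_2,\dot y_2)$ is at most $C\epsilon^2e^{-\epsilon t}$. The variation of $(q,p)$ solves a linear equation driven by these two. Its coefficients do not depend on $\epsilon$, since $\dot q$ and $\dot p$ do not contain $u$. Thus $\|\nabla\varphi_{T_v^*}\|\le C\epsilon^2$. Because $(y_2,\dot y_2)$ is a submersion, the final variation lies within $C\epsilon^2e^{-\epsilon T_v^*}$ of the tangent space of $PZ_v$.

At the exit point,

$$
\nabla\Pi_v=I-\frac{\dot x_v^*\,\nabla\bar h}{\nabla\bar h\,\dot x_v^*}.
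$$

The denominator is nonzero and independent of $\epsilon$, and $|\nabla\bar h|\le C\epsilon^2$. By Assumption 1, $\nabla(\Delta_v\circ\Pi_v)$ maps the tangent space of $PZ_v$ into that of $PZ_{v+1}$.

It follows that $\|\nabla P_{v,\infty}\|\le C\epsilon^5$, and that the image of a unit vector lies within $C\epsilon^5e^{-\epsilon T_v^*}$ of the tangent space of $PZ_{v+1}$. Therefore $\nabla P_\infty(x^*)$ acts as $\nabla\vartheta(x^*)$ on the invariant subspace $T_{x^*}PZ_0$, and the map it induces on the quotient has norm at most $C\epsilon^{5n_V}e^{-\epsilon\min_vT_v^*}$. ∎

## VI. ISS of Hybrid Periodic Orbits

Let $\mathcal B^{PZ}$ be the set of states in $PZ_0$ whose PHZD execution has only transversal exits, satisfies $x_i\to x^*$, and meets the conditions of Assumptions 3 and 4 along its own arcs. For the law (12) without force domains, the last requirement is automatic. In that case $\mathcal B^{PZ}$ is the whole transversal basin of $\mathcal O$ in the PHZD.

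### A. Main theorem

**Theorem 1.** *Consider the model of Section IV with the law (9)–(10), under Assumptions 1–4. Let $\mathcal O$ be exponentially stable in the PHZD, and let $\operatorname{spr}\nabla\vartheta(x^*)<\lambda<1$. There is $\epsilon_0$ such that the following hold for each fixed $\epsilon\ge\epsilon_0$.*

*(i) For all large $k$, the undisturbed closed loop has a periodic orbit $\mathcal O_k$ whose steps satisfy $\operatorname{dist}_i(\mathcal O)\le C/k$. If $u_{\rm ff}=u_{\rm IO}$ on $\mathcal O$, then $\mathcal O_k=\mathcal O$.*

*(ii) There is an open set $\mathcal B\subset TQ_0$, independent of $k$ and containing $\mathcal B^{PZ}$, such that the orbits $\mathcal O_k$ are uniformly e-ISS with rate $\lambda$ on every compact subset of $\mathcal B$.*

For example, suppose that the only disturbance is a torque acting in kinematic domains. Then (1) reads

$$
\operatorname{dist}_i(\mathcal O_k)\le N\lambda^i|x_0-x_k^*|+\frac Ck\|d\|_\infty\qquad\text{whenever }\|d\|_\infty\le\delta_0k.
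$$

Propositions 1 and 2 allow Assumptions 3 and 4 to be met by design, which gives the following.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $\mathcal O$ exponentially stable in the PHZD. In each domain choose any positive diagonal $K$. Use (12) or, where the outputs permit it, (13) with small $\alpha$. Take zero feedforward in kinematic domains, and a constant feedforward close enough to the nominal entry input in force domains. Then the conclusions of Theorem 1 hold, with any clocks included in the state.*

The proof of Theorem 1 rests on a comparison of exit times and exit states. Let $T_{v,k}(x)$ and $P_{v,k}(x)$ be the exit time and the next entry state of the undisturbed closed loop.

**Lemma 4.** *Every regular entry state has a closed ball $\mathbb B$ about it such that, for large $k$, the maps $T_{v,k}$ and $P_{v,k}$ are smooth on $\mathbb B$ and*

$$
\|T_{v,k}-T_{v,\infty}\|_{C^1(\mathbb B)}+\|P_{v,k}-P_{v,\infty}\|_{C^1(\mathbb B)}\le C/k.\tag{16}
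$$

*If $\delta=\|\mathbf d\|_k$ is below a threshold independent of $k$, the disturbed arc from $x\in\mathbb B$ exits in $U_v$. Its exit time $T$ and next entry state $x^+$ satisfy*

$$
|T-T_{v,k}(x)|+|x^+-P_{v,k}(x)|\le C\delta.\tag{17}
$$

*Proof.* Continue the differential equations slightly beyond the guard. Let $\bar T$ be the slow exit time at the center of the ball. Choose a short interval $I=[\bar T-\theta,\bar T+\theta]\subset(0,\infty)$, then a small ball $\mathbb B$ and $\mu>0$, so that for all entry states in $\mathbb B$:

- Lemma 2 applies on $[0,\bar T+\theta]$;
- $\mathsf h\ge2\mu$ on the layer, and on the slow arc up to time $\bar T-\theta$;
- during $I$, the slow arc lies in $U_v$, the function $\mathsf h$ is smooth near it, and $\frac d{dt}\mathsf h\le-2\mu$ along it;
- $\mathsf h\le-2\mu$ on the slow arc at time $\bar T+\theta$.

By Lemma 2(a), $X^k(t)$ is within $Ck^{-1/2}$ of the layer for $t\le k^{-1/2}$, and within $C/k$ of the slow arc afterwards. Hence $\mathsf h(X^k)\ge\mu$ on $[0,\bar T-\theta]$ for large $k$, and there is no early exit.

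By Lemma 2(b), $\mathsf h(X^k)$ differs from $\mathsf h(\bar\zeta,0)$ by $O(1/k)$ in $C^1(I\times\mathbb B)$. It therefore has slope at most $-\mu$ on $I$ and exactly one zero $T_{v,k}$ there, with $|T_{v,k}-T_{v,\infty}|\le C/k$. The implicit function theorem gives

$$
\nabla T_{v,k}=-\frac{\partial_x[\mathsf h(X^k)]}{\partial_t[\mathsf h(X^k)]}\bigg|_{t=T_{v,k}}.
$$

The same formula holds for the slow arc, whose first derivatives are Lipschitz. So the gradients also differ by $O(1/k)$. The chain rule and Lemma 2(b) now give (16).

Along a disturbed arc, $h(x,u+d)-d_h$ differs from $\mathsf h(X^k)$ by at most $C\delta$. This follows from Lemma 2(c), together with (15) in force domains. For a suitable $C'$ and small $\delta>0$, it is therefore positive before $T_{v,k}-C'\delta$ and negative at $T_{v,k}+C'\delta$. Hence $|T-T_{v,k}|\le C'\delta$.

Since $|\dot X^k|\le C$ on $I$, the two exit states differ by at most $C\delta$. Applying $\Delta_v$ and adding $d_e$ proves (17). ∎

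### B. Proof of main theorem

By Lemma 3, choose $\epsilon_0$ so that $\operatorname{spr}\nabla P_\infty(x^*)<\lambda$ for $\epsilon\ge\epsilon_0$. Fix such an $\epsilon$, and write $\delta=\|\mathbf d\|_k$.

**The periodic orbit.** There are a norm $|\cdot|_*$ and a closed ball $\mathbb B_r$ about $x^*$ in this norm on which $\|\nabla P_\infty\|_*<\lambda$. Shrink $r$ so that $\mathbb B_r$ and its successive images within one step lie in the interiors of the balls given by Lemma 4 at the points $x_v^*(0)$.

Let $P_k$ be the composition of the maps $P_{v,k}$. By (16), for large $k$,

$$
\|\nabla P_k\|_*\le\lambda\ \text{ on }\mathbb B_r,\qquad |P_k(x^*)-x^*|_*\le C/k.
$$

So $P_k$ is a contraction of $\mathbb B_r$ into itself. Its unique fixed point $x_k^*$ satisfies $|x_k^*-x^*|\le C/k$ and generates a periodic orbit $\mathcal O_k$.

By (16), all entry states and durations of $\mathcal O_k$ are within $C/k$ of those of $\mathcal O$. Lemma 2(a) gives the same bound along the arcs, because $\xi_0=O(1/k)$ in kinematic domains and $x=\zeta$ in force domains.

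If $u_{\rm ff}=u_{\rm IO}$ on $\mathcal O$, then $\mathcal O$ is a closed loop execution with $\sigma=0$. Uniqueness of the fixed point then gives $\mathcal O_k=\mathcal O$. This proves (i).

**The local estimate.** For $x_i\in\mathbb B_r$, applying Lemma 4 in each domain gives $|x_{i+1}-P_k(x_i)|_*\le C\delta$. For large $k$ and small $\delta$,

$$
|x_{i+1}-x^*|_*\le\lambda r+C/k+C\delta\le r,
$$

so the execution continues forever. Also $|x_{i+1}-x_k^*|_*\le\lambda|x_i-x_k^*|_*+C\delta$. For $x_0\in\mathbb B_r$, it follows that

$$
|x_i-x_k^*|_*\le\lambda^i|x_0-x_k^*|_*+\frac{C\delta}{1-\lambda}.
$$

Lemma 4 bounds the differences between the entry states and durations of step $i$ and those of $\mathcal O_k$. Lemma 2(b), (c) bound the differences between the arcs, and the velocity is bounded near the exits. Together they give

$$
\operatorname{dist}_i(\mathcal O_k)\le C(|x_i-x_k^*|+\delta).
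$$

This proves (1) on $\mathbb B_r$.

**Compact subsets of the basin.** Let $\mathcal B$ be the set of states from which all successive entry states of the limit maps $P_{v,\infty}$ are regular and $P_\infty^i(x)\to x^*$. Equivalently, the limit execution reaches the interior of $\mathbb B_{r/2}$ after finitely many regular steps. Hence $\mathcal B$ is open. It contains $\mathcal B^{PZ}$, since the limit maps agree with the PHZD on the surfaces $PZ_v$.

Let $\mathcal K\subset\mathcal B$ be compact. The interior of $\mathbb B_{r/2}$ is invariant under $P_\infty$, so compactness gives a single integer $j$ with $P_\infty^j(\mathcal K)\subset\mathbb B_{r/2}$.

The entry states met in these $j$ steps form compact sets of regular states. Cover them by the interiors of finitely many balls from Lemma 4. By induction over the domains visited, for large $k$ and small $\delta$, every disturbed execution from $\mathcal K$ completes $j$ steps with

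$$
|x_i-P_\infty^i(x_0)|\le C(1/k+\delta)\qquad(i\le j).
$$

Its arcs and durations in these steps are bounded uniformly in $k$. In particular, $x_j\in\mathbb B_r$, and the local estimate applies from step $j$ onward. Thus $\operatorname{dist}_i(\mathcal O_k)\le C\lambda^i+C\delta$ for all $i$.

If $x_0\notin\mathbb B_r$, then $|x_0-x_k^*|_*\ge r/2$ for large $k$, so this bound implies (1) after enlarging $N$. This proves (ii). ∎

### C. Sharpness

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\epsilon>0$ in (9)–(10).*

*(a) Let Assumptions 3 and 4 hold. If periodic orbits $\mathcal O_k$ with $x_k^*\to x^*$ are uniformly e-ISS with rate $\lambda$ on a neighborhood of $x^*$, then $\operatorname{spr}\nabla\vartheta(x^*)\le\lambda$.*

*(b) In the setting of Theorem 1, start at $x_k^*$ and apply a constant torque $d$ in one kinematic domain. There is $c>0$ such that $\operatorname{dist}_0(\mathcal O_k)\ge c|d|/k$ whenever $k$ is large and $|d|/k$ is small.*

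*(c) Suppose that $M$ has an eigenvalue with negative real part somewhere on $\mathcal O$. Then there are $r,c>0$ with the following property. For all large $k$ and every initial state, some torque disturbance with $\|d\|_\infty\le e^{-ck}$ either prevents completion of the first step or gives $\operatorname{dist}_0(\mathcal O)>r$.*

Thus exponential stability in the PHZD is necessary, and the order $1/k$ is exact. Assumption 3 is necessary apart from the borderline case of eigenvalues on the imaginary axis. The proof is in the Appendix.

## VII. Results and Conclusions

We compare the two kinds of clock on a linear inverted pendulum with fixed step length. Let $\chi$ be the position of the mass relative to the stance foot, and let $z$ be the height of the swing foot:

$$
\ddot\chi=\chi,\qquad \ddot z=u+d,\qquad h=\max\{z,-\chi\}.
$$

The reset, defined for $\chi>0$, is

$$
\Delta(\chi,z,\dot\chi,\dot z)=(\chi-3,\ 0,\ \dot\chi/\sqrt2,\ 0).
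$$

Take $\tau=\chi$ and $y_2=z-(\chi+1)^2(2-\chi)$, so that $A=1$. On the zero dynamics, a step ends at $\chi=2$. The next begins at $\chi=-1$, where the reference and its slope vanish, so Assumption 1 holds.

The quantity $\dot\chi^2-\chi^2$ is conserved during a step. Entry speeds $\dot\chi>1$ therefore evolve by $\dot\chi^2\mapsto(\dot\chi^2+3)/2$. This gives a transversal orbit $\mathcal O$ with entry speed $\sqrt3$ and multiplier $1/2$.

**State based law and locked clock.** Theorem 1 applies to plain PD control, with $\Gamma=1$, $u_{\rm ff}=0$ and any $\lambda\in(1/2,1)$. The set $\mathcal B$ contains every entry state $(-1,0,\dot\chi,0)$ with $\dot\chi>1$. By Corollary 1, the locked clock (13) also gives uniform e-ISS.

**Free running clock.** Now let $d=0$ and

$$
u=u_{\rm ff}(t)-k_p(z-z^*(t))-k_d(\dot z-\dot z^*(t)).
$$

Here $t$ is the time since the last strike, and $z^*$ is the nominal height, extended beyond the nominal period $T^*$. The gains and the feedforward are arbitrary. Starting from $z=\dot z=0$, the height is the same function of $t$ in every step.

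Choose $t_m$ with $\chi^*(t_m)=1$, and fix $0<r<\min\{1,T^*-t_m\}$. Suppose that an execution has $\operatorname{dist}_i(\mathcal O)\le r$ for all $i$. Then every step lasts beyond $t_m$, and $\chi>0$ from that time until the strike. Each step therefore ends at the first time after $t_m$ at which $z\le0$. This time $T$ is the same for all steps of all such executions.

The entry values $(\chi,\dot\chi)$ then obey an affine recursion with matrix

$$
\begin{bmatrix}\cosh T&\sinh T\\ (\sinh T)/\sqrt2&(\cosh T)/\sqrt2\end{bmatrix}.
$$

Its characteristic polynomial takes the value $(1+1/\sqrt2)(1-\cosh T)<0$ at $1$, so it has an eigenvalue greater than one. All bounded solutions of the recursion start on a single line.

Hence, for every choice of gains, almost every initial value $(\chi,\dot\chi)$ leaves the same fixed neighborhood of $\mathcal O$. The small deviation hypothesis of [1] therefore cannot, in general, be secured by tuning a free running PD law. This agrees with Wang and Chevallereau [18], who found most gaits of their planar biped unstable under time based joint tracking.

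**Conclusions.** Under a spectral condition and a contact margin, exponential stability of a transversal PHZD orbit is equivalent to uniform e-ISS of nearby orbits of the PD controlled robot, for large $\epsilon$ and $k$. Both conditions can be met by design.

The results have limits. The ratio $\epsilon$ of proportional to derivative gain is fixed before $k$ is increased, and the thresholds are not computed. Saturation, delay and sampling are not modeled. In force domains a torque disturbance acts directly on the guard, so the proved torque gain there is bounded rather than of order $1/k$, and the measurement error must be $O(1/k)$.

## Appendix: Proof of Theorem 2

**Part (a).** With $\mathbf d=0$, (1) gives $|P_k^i(x)-x_k^*|\le N\lambda^i|x-x_k^*|$ near $x_k^*$. Hence $\|\nabla P_k(x_k^*)^i\|\le N\lambda^i$ for all $i$. By Lemma 4, $\nabla P_k(x_k^*)\to\nabla P_\infty(x^*)$, so the limit has spectral radius at most $\lambda$. The same is true of its restriction $\nabla\vartheta(x^*)$.

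**Part (b).** Put $\delta=|d|/k$. In the given domain, the disturbed arc and the arc of $\mathcal O_k$ have the same entry state, and hence the same $\rho$. By Lemma 2(c), their difference $(a,b)$ is $O(\delta)$. Equations (3) and (6) give

$$
\dot b=-kM(\tilde\zeta)b+A(\tilde q)d+O\big((1+ke^{-2ckt})\delta\big).
$$

The matrix $A$ is invertible and $\tilde q$ is uniformly Lipschitz. So there is a fixed small $t_1>0$ with $\big|\int_0^{t_1}A(\tilde q)d\,dt\big|\ge c|d|$. Integrating over $[0,t_1]$ gives

$$
Ck\max_{[0,t_1]}|b|\ge ck\delta-C\delta.
$$

Thus $\max|b|\ge c\delta$ for large $k$. Since $\rho$ is common to both arcs, $|b|\le C|\tilde x-x|$, which proves the claim.

**Part (c).** This is a Chetaev type argument. By continuity, the eigenvalue condition holds at an interior time $t_0$ of some arc $x_v^*$. Let $M_0$ and $A_0$ be the values of $M$ and $A$ there. We use $\zeta=(q,p,\rho)$ and $\xi=\sigma$, which give the form (2) in either type of domain.

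Put $\Lambda=\operatorname{diag}(0,-M_0)$. Choose $\kappa>0$ so that $\Lambda-\kappa I$ has an eigenvalue in the right half plane and none on the imaginary axis. Lyapunov equations on its stable and unstable subspaces give a quadratic form $V$ that is positive definite on the unstable subspace, and whose derivative along $Y'=(\Lambda-\kappa I)Y$ is positive definite. The unstable subspace lies in the range of $\Lambda$, so there is $e=(0,e_2)$ with $V(e)>0$.

Take $t_1\in(t_0,T_v^*)$ and $0<r<T_v^*-t_1$. In the fast time $s=k(t-t_0)$, define

$$
d=\mu_kA_0^{-1}e_2\quad\text{for }0\le s\le s_0,\qquad \mu_k=e^{-\kappa k(t_1-t_0)/2},
$$

and let $d=0$ otherwise. Suppose that, from some initial state, both this disturbance and the zero disturbance give a complete first step with $\operatorname{dist}_0(\mathcal O)\le r$.

Both arcs in domain $v$ then last beyond $t_1$. Both satisfy $|\sigma|\le Cr$ on $[0,t_1]$, because $\sigma$ is a smooth function of $(t,x(0),x(t))$ that vanishes along $\mathcal O$. Their difference $Y$ is zero at $s=0$. By (2) and (6),

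$$
\Big|\frac{dY}{ds}-\Lambda Y-\big(0,A(\tilde q)d/k\big)\Big|\le\omega|Y|,\qquad \omega=C(r+t_1-t_0+1/k).
$$

Consequently

$$
Y(s_0)=\frac{\mu_ks_0}{k}\big(e+O(s_0+\omega)\big).
$$

Fix $s_0$, $t_1-t_0$ and $r$ small enough, independently of $k$ and of the initial state. For large $k$ we then have $V(Y(s_0))\ge c(\mu_k/k)^2$, and $dV/ds\ge2\kappa V$ for $s\ge s_0$. At time $t_1$ this gives

$$
V\ge c\,k^{-2}e^{\kappa k(t_1-t_0)},
$$

which contradicts $|Y|\le Cr$ for large $k$. So one of the two disturbances has the stated effect. Both are bounded by $e^{-ck}$ for some $c>0$ and all large $k$. ∎
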